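\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\m}{\mathcal}

\begin{document}
\title{A Coset Proof of the Voronoi Bounds for Hierarchical Nested-Lattice Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kaplan and Ordentlich bound the loss of their $M$-layer nested-lattice quantizer by placing its codebook between two Voronoi codes, with nesting ratios $q^M\mp(q+\cdots+q^{M-1})$. They estimate the two sides separately, and obtain the inner bound by following a point through the encoder. We show that the inner bound follows from the outer bound by a single inequality, because the codebook meets every coset of the coarse lattice. The proof applies to every lattice, every $q\geq2$ and every $M\geq1$. It gives the exact inclusions when ties are broken by a translation-invariant order, or by a sufficiently small generic perturbation as Kaplan and Ordentlich propose. For any other translation-invariant rule it gives them up to boundary points, and an example shows that this exception is necessary.
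\end{abstract}

\section{Introduction}

Voronoi codes~\cite{CS} are a practical way to quantize matrices before multiplying them~\cite{OP,NestQuant}. In dimension $d$ and at rate $R$, the inner product of two codewords can be read from a lookup table with $2^{2dR}$ entries. Kaplan and Ordentlich~\cite{KO} reduce the table to $2^{2dR/M}$ entries by using a hierarchical codebook, the sum of $M$ scaled copies of one small Voronoi code. This changes the shape of the codebook. Their main analytic result~\cite[Lemma~2]{KO} limits the change: the hierarchical codebook contains a Voronoi code of somewhat lower rate, and is contained in one of somewhat higher rate.

The outer inclusion amounts to summing a geometric series. For the inner inclusion, \cite{KO} composes the quantizers of a chain of lattices, shows by telescoping that a lattice point sent to zero by this composition is a codeword, and then bounds the error accumulated along the chain.

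The purpose of this note is to show that this second estimate is unnecessary. Every lattice point is congruent to a codeword modulo the coarse lattice. If the point lies in the inner code, the outer inclusion puts the two too close together to differ by a nonzero coarse vector, so they are equal. This step involves neither the encoder nor the layers. It also explains why the two nesting ratios are symmetric about $q^M$.

The same inequality takes care of boundary points. In~\cite{KO} ties are required to be broken systematically, and a small generic perturbation is proposed for this purpose. We take ``systematic'' to mean that ties follow a translation-invariant order, which covers that proposal, and prove the exact statement in Section~\ref{sec:main}. Some such reading is needed. Section~\ref{sec:ties} shows that for a general translation-invariant rule the inclusions hold up to boundary points, and that they can fail on the boundary.

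\textbf{Related Work:} The codebook, the statement of Theorem~\ref{thm:main} and the geometric sum that proves its outer half are due to~\cite{KO}, which contains the only earlier proof we know. The fact that sums of digits meet every coset is the usual division algorithm for radix representations; see~\cite{Matula} for the integers and~\cite{Curry} for lattices. It also underlies the telescoping in~\cite[Lemma~1]{KO}. Heuberger and Krenn~\cite{HK} study expansions with digits from a planar Voronoi cell, and discuss how the digits depend on its boundary. Breaking ties by an order is a standard device. So is the packing argument from the geometry of numbers~\cite{Cassels}, that congruent points with a small difference must coincide. Our contribution is to use it to deduce one inclusion from the other. The proofs below assume no result from these works.

\section{Hierarchical Nested-Lattice Codebooks}
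\label{sec:main}

Let $L\subset\RR^d$ be a full-rank lattice. Fix a total order $\succ$ on $L$ that is invariant under translations, such as the lexicographic order. Let $Q_L(x)$ be the point of $L$ nearest to $x$, the largest one being chosen in case of a tie. Then
\begin{align}
Q_L(x+\lambda)=Q_L(x)+\lambda,\qquad \lambda\in L.
\label{eq:shift}
\end{align}
The Voronoi region and the Voronoi code of ratio $t>0$ are
\begin{align*}
\m{V}=\{x\in\RR^d:Q_L(x)=0\},\qquad \m{A}_t=L\cap t\m{V}.
\end{align*}
For $\lambda\neq0$ write $\ell_\lambda(x)=2\lambda^\top x/\|\lambda\|^2$. A point $x$ lies in $\m{V}$ iff $\|x\|\leq\|x+\lambda\|$ and $\|x\|<\|x-\lambda\|$ for every $\lambda\succ0$. Squaring, we find that for $y\in L$
\begin{align}
y\in\m{A}_t\iff -t\leq\ell_\lambda(y)<t\ \text{ for all }\lambda\succ0.
\label{eq:slab}
\end{align}
For integers $q\geq2$ and $M\geq1$, the hierarchical codebook of~\cite{KO} is the Minkowski sum
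\begin{align*}
\m{C}_{L,q,M}=\m{A}_q+q\m{A}_q+\cdots+q^{M-1}\m{A}_q.
\end{align*}

\subsection{Inner and outer bounds}

For any set that meets all cosets of $NL$ in $L$, an outer bound yields an inner bound.

\begin{lemma}
\label{lem:coset}
Let $N$ be a positive integer, let $0\leq s<N$, and let $\m{C}\subset L$ satisfy $\m{C}+NL=L$. If $\m{C}\subset\m{A}_{N+s}$, then $\m{A}_{N-s}\subset\m{C}$.
\end{lemma}

\begin{proof}
Given $y\in\m{A}_{N-s}$, choose $c\in\m{C}$ with $c-y\in NL$. If $c\neq y$, then $c-y=\pm N\lambda$ for some $\lambda\succ0$. Since the intervals in~\eqref{eq:slab} are open on the right,
\begin{align}
2N=|\ell_\lambda(c)-\ell_\lambda(y)|<(N+s)+(N-s),
\label{eq:key}
\end{align}
which is impossible. Hence $y=c\in\m{C}$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let ties be broken by a translation-invariant order. For all integers $q\geq2$ and $M\geq1$,
\begin{align}
\m{A}_{q^M(1-r_{q,M})}\subset\m{C}_{L,q,M}\subset\m{A}_{q^M(1+r_{q,M})},
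\label{eq:main}
\end{align}
where $r_{q,M}=\frac{1-q^{1-M}}{q-1}$.
\end{theorem}

From now on we write $\m{C}=\m{C}_{L,q,M}$, $N=q^M$ and $s=Nr_{q,M}=\sum_{m=1}^{M-1}q^m$, so that $0\leq s<N$.

\begin{proof}
For $\lambda\succ0$, the linear form $\ell_\lambda$ maps $q^m\m{A}_q$ into $[-q^{m+1},q^{m+1})$. Adding over $m=0,\ldots,M-1$ gives $\m{C}\subset\m{A}_{N+s}$. By~\eqref{eq:shift}, every $y\in L$ has $y-qQ_L(y/q)\in\m{A}_q$, so
\begin{align}
L=\m{A}_q+qL=\m{A}_q+q\m{A}_q+q^2L=\cdots=\m{C}+NL.
\label{eq:cover}
\end{align}
Lemma~\ref{lem:coset} now gives $\m{A}_{N-s}\subset\m{C}$.
\end{proof}

The rest of the note discusses the meaning and the limits of Theorem~\ref{thm:main}, and is not needed for its proof.

\subsection{Overload and tightness}

By~\eqref{eq:shift}, $\m{A}_q$ has one point in each coset of $qL$ in $L$. Thus $|\m{C}|\leq q^{dM}=|L/NL|$, and~\eqref{eq:cover} shows that $\m{C}$ has exactly one point in each coset of $NL$.

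\textbf{Overload probability:} On input $x$, the scheme of~\cite{KO} computes $z_0=Q_L(x)$ and $z_{m+1}=Q_L(z_m/q)$. It describes the digits $a_m=z_m-qz_{m+1}\in\m{A}_q$, and reconstructs $\hat{x}=\sum_{m=0}^{M-1}q^ma_m=z_0-Nz_M$. This is the unique codeword congruent to $Q_L(x)$. Hence the overload event $\hat{x}\neq Q_L(x)$ occurs iff $Q_L(x)\notin\m{C}$. For any random input $X$, Theorem~\ref{thm:main} gives
\begin{align*}
\Pr\big(Q_L(X)\notin\m{A}_{N+s}\big)&\leq\Pr\big(\hat{X}\neq Q_L(X)\big)\\
&\leq\Pr\big(Q_L(X)\notin\m{A}_{N-s}\big).
\end{align*}

\textbf{Tightness for even $q$:} If $q$ is even, neither ratio in Theorem~\ref{thm:main} can be improved, whatever the lattice. Let $\lambda\succ0$ be a shortest nonzero vector. By Cauchy--Schwarz, $|\ell_\mu(\lambda/2)|\leq1$ for all $\mu\succ0$, with equality only for $\mu=\lambda$. So~\eqref{eq:slab} gives $-q\lambda/2\in\m{A}_q$. Using this digit in every layer produces the codeword $c=-(N+s)\lambda/2$, which lies in no $\m{A}_t$ with $t<N+s$. The congruent point $c+N\lambda=(N-s)\lambda/2$ is then not a codeword, yet it lies in every $\m{A}_t$ with $t>N-s$.

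\section{Other Tie-Breaking Rules}
\label{sec:ties}

We keep the definitions of $\m{V}$, $\m{A}_t$ and $\m{C}$, and vary the way in which $Q_L$ resolves ties.

\textbf{Small perturbations:} The rule proposed in~\cite{KO} uses $Q_L(x+\varepsilon)$ in place of $Q_L(x)$. Suppose that $\varepsilon$ is orthogonal to no nonzero lattice vector, as holds for almost every $\varepsilon$. Comparing the values $\varepsilon^\top\lambda$ then defines a translation-invariant order on $L$. For fixed $x$ and small enough $\|\varepsilon\|$, a lattice point nearest to $x+\varepsilon$ is also nearest to $x$. Expanding $\|x+\varepsilon-\lambda\|^2$ shows that, among the points nearest to $x$, it is the largest in this order.

The sets in~\eqref{eq:main} depend only on the values of the quantizer on $t^{-1}L$ for the integers $t=q,N-s,N+s$. These points form finitely many cosets of $L$. Therefore, once $\|\varepsilon\|$ is below a threshold depending only on $L,q,M$, the perturbed rule and the ordered rule give the same sets, and~\eqref{eq:main} holds exactly.

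\textbf{General translation-invariant rules:} Let $Q_L$ be any nearest neighbor quantizer satisfying~\eqref{eq:shift}. Then $\m{V}$ lies between the open cell $\m{V}^\circ$, where $|\ell_\lambda|<1$ for all nonzero $\lambda\in L$, and the closed cell $\overline{\m{V}}$, where $|\ell_\lambda|\leq1$ for all such $\lambda$. The same proof gives
\begin{align}
L\cap(N-s)\m{V}^\circ\subset\m{C}\subset L\cap(N+s)\overline{\m{V}}.
\label{eq:general}
\end{align}
Indeed, \eqref{eq:cover} is unchanged, and adding over the layers gives $|\ell_\lambda(c)|\leq N+s$ for $c\in\m{C}$. For $y\in(N-s)\m{V}^\circ$ we have $|\ell_\lambda(y)|<N-s$, so~\eqref{eq:key} remains strict. If $\m{V}$ is convex, the outer inclusion in~\eqref{eq:main} is still exact, as in~\cite{KO}, because $c/(N+s)$ is a convex combination of points of $\m{V}$.

\textbf{Failure on the boundary:} For general rules, \eqref{eq:general} cannot be strengthened to~\eqref{eq:main}, even when $\m{V}$ is convex. Take $L=\ZZ^2$, $q=4$ and $M=2$, so that $N-s=12$. Round $x_2$ to the nearest integer, with halves rounded up. Round $x_1$ in the same way if the remainder of $x_2$ is at most $\frac14$, and with halves rounded down otherwise. This rule satisfies~\eqref{eq:shift}, and
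\begin{align*}
\m{V}=\Big(\big[-\tfrac12,\tfrac12\big)\times\big[-\tfrac12,\tfrac14\big]\Big)\cup\Big(\big(-\tfrac12,\tfrac12\big]\times\big(\tfrac14,\tfrac12\big)\Big).
\end{align*}
This set is convex, since it contains the open square and meets each side of the closed square in a possibly empty interval. Here $\m{A}_4=\{-2,-1,0,1\}^2$, and so $\m{C}=\{-10,\ldots,5\}^2$. The point $(6,4)=12\cdot(\frac12,\frac13)$ belongs to $\m{A}_{12}$ but not to $\m{C}$.

The step of~\cite{KO} affected by this example is its equation~(11). It uses $Q_L(x)\in x+\m{V}$, whereas~\eqref{eq:shift} gives $Q_L(x)\in x-\m{V}$. The sets $\m{V}$ and $-\m{V}$ differ only on the boundary, and, as shown above, the conclusion of~\cite{KO} is correct as stated for the perturbation rule proposed there.

\end{document}
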